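\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\epn}{E}
\DeclareMathOperator{\var}{var}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cdr}{\textup{cdr}}
\newcommand{\cir}{\textup{cir}}
\newcommand{\opt}{\textup{opt}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\LARGE Optimal Treatment Allocations under Weak Population Overlap and Smooth Outcome Regressions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}
\centerline{\bf Abstract}

When a randomized trial is used to estimate the average treatment effect in another population, the covariate-specific Neyman allocation is known to minimize the efficiency bound for every target population. This result requires a square-integrable density ratio between the two populations, since otherwise every design has an infinite bound. This article solves the allocation problem without that requirement. We assume a compact covariate space, known continuous positive variance functions, and outcome regressions in a known smoothness class. For any target distribution on the support of the trial population, we find the smallest worst-case margin of error over all estimators and all designs, including response-adaptive ones, with the exact asymptotic constant. A covariate-dependent randomization attains it. For a fixed target and for classes such as H\"older balls, we prove that the Neyman allocation is optimal if and only if the two outcome standard deviations are proportional to the two smoothness bounds at every point of a critical set. This set is empty for square-integrable density ratios. It can be nonempty when the two populations dominate each other, so that the optimal allocation in general depends on the target.

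\section{Introduction}\label{intro}

The precision of a randomized trial depends on how patients are divided between its arms. The rule of \citet{n34} divides them in proportion to the outcome standard deviations. If the assignment probability may depend on baseline covariates, applying this rule at each covariate value minimizes the efficiency bound for the average treatment effect (ATE) \citep{hhk11,z23}. \citet{z25} studied the ATE in a target population that differs from the trial population. They showed that the best covariate-independent randomization (CIR) changes with the target, whereas the best covariate-dependent randomization (CDR) is the Neyman rule for every target. Stratified and response-adaptive designs cannot improve on the optimized efficiency bound for an ATE \citep{a22,ls26}. The same rule also reappears when enrollment is optimized together with allocation \citep{k24,d26}.

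These results compare finite asymptotic variances. For a target population, finiteness requires that the ratio $r$ of the target and trial covariate densities be square integrable. That fails if, for example, a covariate is uniform in the target population and its density in the trial falls linearly to zero at one end of its range. Root-$n$ estimation is then generally impossible \citep{kt10}, and bias has to be traded against variance. For a given assignment, this trade-off is well understood. \citet{d94} and \citet{ak18,ak21} give sharp results conditional on covariates and treatments, and \citet{m23} determine the minimax risk under a given propensity score up to a constant factor, for kernel classes. Designs that allow for bias go back at least to \citet{sy84}, who considered linear estimators and freely placed design points. Recent work concerns biased observational evidence \citep{ev25} and encouragement experiments (arXiv:2612.27973). To our knowledge, this literature does not determine the best allocation for a poorly covered target population, or say when the Neyman rule remains optimal.

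This article answers both questions, assuming a compact covariate space, known continuous positive variances and a known smoothness class. Theorem \ref{t1} gives the optimal CIR and CDR designs for an arbitrary target on that space, and shows that no adaptive design beats the latter. It reduces to the optimality statements of \citet{z25} when $r$ is square integrable. Its proof builds on the modulus of continuity of \citet{d94} and a data augmentation device of \citet{a22}. Theorem \ref{t2}, the main result, is a necessary and sufficient condition for the Neyman rule to be optimal for a fixed target. It holds for smoothness classes of a local kind, including all H\"older balls. The rule can remain optimal when the efficiency bound is infinite, but it is not optimal for all targets in general. Theorem \ref{t3} shows, under a stronger smoothness condition, that the optimum for a poorly covered target can be reached without knowing either covariate distribution.

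Section \ref{ota} contains the theory, Section \ref{nr} two exactly solved examples, and Section \ref{cr} some closing comments. All proofs are in the Supplementary Materials at the end.

\section{Optimal Treatment Allocations}\label{ota}

\subsection{Preliminaries}\label{pre}

A trial enrolls $n$ independent patients, each with covariates $W\sim F$ and potential outcomes $Y(0),Y(1)$. Patient $i$ receives treatment $A_i\in\{0,1\}$, and $Y_i=Y_i(A_i)$ is observed. Write $m_a(w)=\epn\{Y(a)|W=w\}$ and $v_a(w)=\sigma_a(w)^2=\var\{Y(a)|W=w\}$. We abbreviate $\int g\,\text{d}F$ to $Fg$, and $\|\cdot\|$ denotes the norm of $L^2(F)$. For a target covariate distribution $F^*$, the estimand is $\Delta^*=F^*(m_1-m_0)$.

A CDR design assigns treatments independently with $\pr(A=1|W)=p(W)$, and a CIR design has $p\equiv\pi$. Put $p_1=p$ and $p_0=1-p$. For a pair $u=(u_0,u_1)$ of functions in $L^2(F)$, define
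$$
V_p(u)=F\left(\frac{v_0u_0^2}{p_0}+\frac{v_1u_1^2}{p_1}\right).
$$
The infima of $V_p(u)$ over CIR and CDR designs are
$$
V_{\cir}(u)=(\|\sigma_0u_0\|+\|\sigma_1u_1\|)^2,\qquad
V_{\cdr}(u)=\big\|\sigma_0|u_0|+\sigma_1|u_1|\big\|^2.
$$
Suppose for the moment that $r=\text{d}F^*/\text{d}F$ exists. The efficiency bounds of \citet{z25} for transportation, generalization and post-stratification depend on the design only through $V_p(r,r)$. Their optimal designs are therefore
\begin{equation}\label{old}
\pi_{\opt}^*=\frac{\|\sigma_1r\|}{\|\sigma_0r\|+\|\sigma_1r\|},\qquad
p_{\opt}=\frac{\sigma_1}{\sigma_0+\sigma_1},
\end{equation}
provided that $\|\sigma_0r\|$ and $\|\sigma_1r\|$ are finite. We drop all conditions on $r$, including its existence, and instead assume the following.

\begin{asmp}\label{a1}
The support $\cW$ of $F$ is a compact metric space, $F^*$ is a probability distribution on $\cW$, and $v_0,v_1$ are known, continuous and positive.
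\end{asmp}

\begin{asmp}\label{a2}
$(m_0,m_1)\in\cM=L_0\cH\times L_1\cH$. Here $L_0,L_1>0$ are known, and $\cH$ is a known compact, convex, symmetric subset of $C(\cW)$ that contains the constant 1 and has dense linear span.
\end{asmp}

One example is the \emph{Lipschitz ball} of 1-Lipschitz functions bounded by $M\ge1$. Another is the \emph{H\"older ball} of order $s>0$ on $[0,1]^d$. With $j_0=\lceil s\rceil-1$, its members have partial derivatives of orders $0,\dots,j_0$ bounded by $M\ge1$, and those of order $j_0$ are $(s-j_0)$-H\"older with constant 1. Let $\cP$ be the set of conditional outcome laws with means in $\cM$, variances $v_a$, and $\epn\{|Y(a)-m_a(W)|^3|W\}\le K\sigma_a(W)^3$. The constant $K\ge2$ is fixed, so normal outcomes are included. Until Section \ref{unk}, $F$ and $F^*$ are known.

In a \emph{general design}, $A_i$ may be any function of $(W_1,\dots,W_n,Y_1,\dots,Y_{i-1},U)$, as in \citet{a22}. The variable $U$ holds random numbers and any covariate data from the target population. Given the trial covariates, it is independent of the potential outcomes and has the same law throughout $\cP$. This covers stratification, matching, rerandomization and response-adaptive allocation.

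Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. A sequence $b_n$ is an \emph{attainable margin} under a sequence of designs if some estimators $\hat\Delta_n$ satisfy
\begin{equation}\label{margin}
\limsup_{n\to\infty}\sup_{\cP}\pr\{\pm(\hat\Delta_n-\Delta^*)>b_n\}\le\alpha
\quad\text{for each sign.}
\end{equation}
Thus $\hat\Delta_n\pm b_n$ is a confidence interval with asymptotic error at most $\alpha$ on each side. Unlike the efficiency bound, this criterion is meaningful for every target.

\subsection{The Case of an Arbitrary Target}\label{arb}

If a weight function $g$ is used in place of the density ratio, the largest bias over $\cH$ is
$$
\beta(g)=\max_{h\in\cH}|F^*h-F(gh)|.
$$
Let $B(u)=L_0\beta(u_0)+L_1\beta(u_1)$, and consider the convex program
\begin{equation}\label{prog}
\min_u\left[B(u)+z\{V(u)/n\}^{1/2}\right].
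\end{equation}
Denote its value by $\omega_n^{\cdr}$, $\omega_n^{\cir}$ or $\omega_n(p)$ when $V$ is $V_{\cdr}$, $V_{\cir}$ or $V_p$. In the last case $p$ is bounded away from 0 and 1. Using a minimizer $u$ for $V_{\cdr}$ and for $V_{\cir}$, respectively, and reading $0/0$ as $1/2$, set
\begin{equation}\label{new}
p_n^*=\frac{\sigma_1|u_1|}{\sigma_0|u_0|+\sigma_1|u_1|},\qquad
\pi_n^*=\frac{\|\sigma_1u_1\|}{\|\sigma_0u_0\|+\|\sigma_1u_1\|}.
\end{equation}
Allocation in proportion to absolute weights is a classical idea \citep{e52}. For $n\ge16$, let $\bar p$ denote $p$ truncated to $[n^{-1/4},1-n^{-1/4}]$.

\begin{thm}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold. In (a)--(c), $F^*$ may vary with $n$.
\begin{itemize}
\item[(a)] Under any general designs, an attainable margin satisfies $\liminf b_n/\omega_n^{\cdr}\ge1$. The CDR designs $\bar p_n^*$ attain a margin $\{1+o(1)\}\omega_n^{\cdr}$.
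\item[(b)] Under any CIR designs, an attainable margin satisfies $\liminf b_n/\omega_n^{\cir}\ge1$. The CIR designs $\bar\pi_n^*$ attain a margin $\{1+o(1)\}\omega_n^{\cir}$.
\item[(c)] Under any CDR designs $p_n$, an attainable margin satisfies $\liminf b_n/\omega_n(\bar p_n)\ge1$. The designs $\bar p_n$ attain the margin $\omega_n(\bar p_n)$.
\item[(d)] For fixed $F^*$ and $V$, the value of \eqref{prog} multiplied by $n^{1/2}/z$ tends to $V(r,r)^{1/2}$ if $r$ exists and is square integrable, and to infinity otherwise.
\end{itemize}
\end{thm}

We call a design \emph{optimal} for $F^*$ if it attains a margin $\{1+o(1)\}\omega_n^{\cdr}$. Part (d) recovers \eqref{old} when $\|r\|<\infty$. In general, \eqref{new} replaces $r$ by two weight functions, one for each arm. The target cancels from $p_{\opt}$ because both arms use the same weight $r$. Once bias matters, the arms may be best served by different weights.

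\subsection{When the Neyman Allocation Is Optimal}\label{ney}

The next result needs smoothness to be a local property, in the sense that small members of $\cH$ can be patched together.

\begin{asmp}\label{a3}
For every continuous $\varphi:\cW\to[0,1]$ and $\eta>0$, there are $\eps>0$ and a continuous $\psi$ with $(\varphi-\eta)_+\le\psi\le\varphi$ such that $\psi g+(1-\psi)h\in(1+\eta)\cH$ for all $g,h\in\cH$ with $\|g\|_\infty,\|h\|_\infty\le\eps$.
\end{asmp}

All Lipschitz and H\"older balls satisfy this assumption (Section \ref{s.ex}). For $t>0$, let $r_t$ be the unique minimizer in
$$
R(t)=\min_{g\in L^2(F)}\left\{\|g\|^2/2+t\beta(g)\right\}.
$$
This is a regularized density ratio, a population version of minimax balancing weights \citep[e.g.,][]{hw21}. Call $w\in\cW$ a \emph{critical point} if every neighborhood $O$ of $w$ satisfies
$$
\limsup_{t\to\infty}\frac{1}{R(t)}\int_O(r_{2t}-r_t)^2\,\text{d}F>0.
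$$
Near such a point, the weights never stop reacting to the amount of regularization. The set $\cC$ of critical points depends only on $(F,F^*,\cH)$, and not on the variances or on $L_0,L_1$.

\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold, with $F^*$ fixed.
\begin{itemize}
\item[(a)] The Neyman allocation $p_{\opt}$ is optimal for $F^*$ if and only if
$$
\frac{\sigma_1(w)}{\sigma_0(w)}=\frac{L_1}{L_0}\qquad\text{for every }w\in\cC.
$$
\item[(b)] $\cC$ is empty if and only if $R(2t)/R(t)$ converges to 1 or to 2 as $t\to\infty$. In particular, $\cC$ is nonempty unless $\omega_n^{\cdr}=n^{-1/2+o(1)}$ or $\omega_n^{\cdr}=n^{-o(1)}$.
\item[(c)] A point is not critical if, on some neighborhood of it, $F^*$ has a square-integrable density with respect to $F$.
\end{itemize}
\end{thm}

Suppose that $\sigma_1/\sigma_0$ is nowhere equal to $L_1/L_0$. Apart from targets that cannot be estimated at any polynomial rate, the Neyman rule is then optimal exactly when $R$ is slowly varying. This includes targets with an infinite efficiency bound, as Section \ref{ex1} shows. The theorem also settles when a single propensity score serves all targets.

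\begin{cor}\label{c1}
Let Assumptions \ref{a1} and \ref{a2} hold, with $\cH$ a H\"older ball on $[0,1]^d$ and $F$ having a density bounded away from 0 and $\infty$. Consider propensity scores that are free of $n$ and bounded away from 0 and 1. One of them is optimal for every fixed $F^*$ mutually absolutely continuous with $F$ if and only if $\sigma_1/\sigma_0\equiv L_1/L_0$.
\end{cor}

The best CIR design has a simple form in the following common situation.

\begin{cor}\label{c2}
Let Assumptions \ref{a1} and \ref{a2} hold with constant variances and fixed $F^*$. Suppose that $R(\kappa t)/R(t)\to\kappa^\xi$ for all $\kappa>0$ and some $\xi\in[0,1)$. With $\rho=(2-2\xi)/(2-\xi)$, the allocation
$$
\pi=\frac{\sigma_1^\rho L_1^{1-\rho}}{\sigma_0^\rho L_0^{1-\rho}+\sigma_1^\rho L_1^{1-\rho}}
$$
satisfies $\omega_n(\pi)/\omega_n^{\cir}\to1$, and $\omega_n^{\cir}=n^{-\rho/2+o(1)}$.
\end{cor}

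As overlap weakens, the best CIR design thus moves from the ratio of standard deviations toward the ratio of smoothness bounds.

\subsection{The Case of Unknown Covariate Distributions}\label{unk}

Now let $F$ and $F^*$ be fixed but unknown. For $\|r\|<\infty$, which includes post-stratification, \citet{z25} showed that the way $F^*$ is described does not affect the optimal allocation. We treat the remaining targets under the following assumption.

\begin{asmp}\label{a4}
(i) $\cH$ is a bounded subset of a separable Hilbert space $\cK\subset C(\cW)$ in which $\|g\|_\infty\le C\|g\|^\vartheta\|g\|_{\cK}^{1-\vartheta}$ for some $C<\infty$ and $\vartheta\in(0,1)$. (ii) Before randomization, the trial covariates are available, together with a distribution $\hat F^*$ based on covariate data such that $\sup_{h\in\cH}|\hat F^*h-F^*h|=O_p(n^{-1/2})$.
\end{asmp}

Part (i) holds for H\"older balls with $s>d/2$ if the $F$-probability of every small ball is at least a fixed power of its radius. Given (i), part (ii) holds for the empirical distribution of a random target sample whose size is at least of order $n$ (Section \ref{s.ex}). That sample need not be independent of the trial covariates, so it may be separate from the trial (transportation) or contain it (generalization).

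Compute $\bar p_n^*$ with $F$ replaced by the empirical distribution of the trial covariates and $F^*$ by $\hat F^*$. Call the result $\hat p$, and randomize independently with probabilities $\hat p(W_i)$. Then use the linear estimator of \citet{d94} and \citet{ak21}. That is, let $e\in\mathbb R^n$ attain
$$
\hat\omega_n=\min_e\Big[\max_{h\in\cM}\Big|\hat F^*(h_0+h_1)-\sum_ie_ih_{A_i}(W_i)\Big|
+z\Big\{\sum_ie_i^2v_{A_i}(W_i)\Big\}^{1/2}\Big],
$$
and set $\hat\Delta_n=\sum_i(2A_i-1)e_iY_i$.

\begin{thm}\label{t3}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, and suppose that the fixed target $F^*$ has no square-integrable density with respect to $F$. Then $\hat\omega_n/\omega_n^{\cdr}\to1$ in probability. For every $\eta>0$, \eqref{margin} holds with $b_n$ replaced by $(1+\eta)\hat\omega_n$.
\end{thm}

For these targets, estimating the two covariate distributions costs nothing to first order.

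\section{Numerical Results}\label{nr}

Both examples use the Lipschitz ball on $[0,1]$. The formulas are derived in Section \ref{s.ex}.

\subsection{An Under-Represented Tail}\label{ex1}

Let $F^*$ be uniform and let $F$ have density $(\gamma+1)w^\gamma$ with $\gamma>0$. The two distributions dominate each other, but the efficiency bound is finite only for $\gamma<1$. The function $R$ is bounded for $\gamma<1$, asymptotic to $(\log t)/8$ for $\gamma=1$, and asymptotic to a multiple of $t^{(\gamma-1)/(\gamma+1)}$ for $\gamma>1$.

By Theorem \ref{t2}, the Neyman allocation is optimal for all $\gamma\le1$. For $\gamma>1$ we have $\cC=\{0\}$, and it is optimal if and only if $\sigma_1(0)/\sigma_0(0)=L_1/L_0$. With constant variances and $\gamma>1$, Corollary \ref{c2} applies with $\rho=4/(\gamma+3)$.

\subsection{A Concentrated Target}\label{ex2}

Let $F$ be uniform, $F^*$ the point mass at 0, and the variances constant. Label the arms so that $L_1/\sigma_1\ge L_0/\sigma_0$. For all large $n$,
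\begin{equation}\label{closed}
\omega_n^{\cdr}=(3z^2G^2/n)^{1/3},\qquad\omega_n(\pi)=(3z^2G_\pi^2/n)^{1/3},
\end{equation}
where
$$
G=\sigma_0L_0^{1/2}+\sigma_1\frac{(L_0+L_1)^{3/2}-L_0^{3/2}}{L_1},\qquad
G_\pi=\sigma_0\Big(\frac{L_0}{1-\pi}\Big)^{1/2}+\sigma_1\Big(\frac{L_1}{\pi}\Big)^{1/2}.
$$
Before truncation, the optimal design assigns the patients nearest the target to arm 1 and the next band of patients to arm 0. It depends on the covariate even though the variances do not. Table \ref{tab} shows that most of the gain comes from this dependence, rather than from a better choice of $\pi$. For fixed $n$, the value of \eqref{prog} is continuous under weak convergence of $F^*$. The margins \eqref{closed} are therefore also approached by concentrated targets with bounded density ratios.

\begin{table}[ht]
\caption{Relative efficiency for the concentrated target: the sample size needed by the Neyman allocation, divided by that needed by the stated design for the same margin.}\label{tab}
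\begin{center}
\begin{tabular}{cccc}
\hline\hline
$\sigma_1/\sigma_0$&$L_1/L_0$&Optimal CIR&Optimal CDR\\
\hline
1&1&1&1\\
0.5&1&1.01&1.19\\
1&3&1.02&1.34\\
1&8&1.09&1.62\\
0.5&8&1.17&1.96\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Concluding Remarks}\label{cr}

Under our assumptions, the Neyman allocation can be used for any fixed target without critical points. At a critical point, the best allocation also depends on how fast each outcome regression can change, and ignoring this can be costly. The results treat the variance functions and smoothness bounds as design inputs. The lower bounds use normal outcomes, so they do not directly cover models, such as those for binary outcomes, in which the mean determines the variance. We have not considered nonlinear effect measures.

\appendix
\renewcommand{\thesection}{S}
\section{Supplementary Materials}

Below, $C$ is a constant that may change from line to line. We often use the fact that
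\begin{equation}\label{small}
\sup\{\|h\|_\infty:h\in\cH,\ \|h\|\le\eps\}\to0\qquad(\eps\to0).
\end{equation}
Otherwise, compactness would give a nonzero continuous $h$ with $\|h\|=0$, although $F$ has support $\cW$.

\subsection{Duality}

For $h=(h_0,h_1)$, put $Q_p(h)=F(\sum_ap_ah_a^2/v_a)$ and $Q_{\cdr}(h)=F(\max_ah_a^2/v_a)$. For $V$ equal to $V_p$, $V_{\cir}$ or $V_{\cdr}$, and $\eps,t>0$, put
$$
\Omega(\eps)=\min_u\{B(u)+\eps V(u)^{1/2}\},\qquad\Lambda(t)=\min_u\{tB(u)+V(u)/2\}.
$$
These inherit the subscript of $V$. The minima exist because the objectives are convex, continuous and coercive on $L^2(F)^2$. They are positive because $1\in\cH$. The value of \eqref{prog} is $\Omega(zn^{-1/2})$. Each of $\Omega$, $\Lambda$ and $R$ is nondecreasing, and becomes nonincreasing when divided by its argument. Hence $R(\kappa t)\asymp R(t)$ for fixed $\kappa$, and $\Lambda\asymp R$ for fixed $V$.

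The next lemma is a version of the duality in \citet{d94}.

\begin{lem}\label{l1}
For $(V,Q)=(V_p,Q_p)$ or $(V_{\cdr},Q_{\cdr})$,
\begin{align}
\Omega(\eps)&=\max\{F^*(h_0+h_1):h\in\cM,\ Q(h)\le\eps^2\},\label{d1}\\
\Lambda(t)&=\max_{h\in\cM}\{tF^*(h_0+h_1)-t^2Q(h)/2\}.\label{d2}
\end{align}
In each problem, a minimizer $u$ and a maximizer $h$ satisfy $B(u)=\sum_a\{F^*h_a-F(u_ah_a)\}$. If $V=V_p$, then $u_a=\eps^{-1}V_p(u)^{1/2}p_ah_a/v_a$ in \eqref{d1}, and $u_a=tp_ah_a/v_a$ in \eqref{d2}.
\end{lem}

\begin{proof}
Let $\langle u,h\rangle=F(u_0h_0+u_1h_1)$. By symmetry of $\cH$, $B(u)=\max_{h\in\cM}\{F^*(h_0+h_1)-\langle u,h\rangle\}$. By the Cauchy--Schwarz inequality, $Q^{1/2}$ is the norm dual to $V^{1/2}$. For $V_{\cdr}$, equality is obtained by placing all weight at each $w$ on an arm that maximizes $|h_a|/\sigma_a$.

The minimax theorem \citep{s58} allows infimum and supremum of a continuous convex--concave function to be interchanged when one of the two convex domains is compact. Apply it with the compact set $\cM$. The infimum of $\eps V(u)^{1/2}-\langle u,h\rangle$ over $u$ is 0 if $Q(h)\le\eps^2$ and $-\infty$ otherwise. The infimum of $V(u)/2-t\langle u,h\rangle$ is $-t^2Q(h)/2$. This proves \eqref{d1} and \eqref{d2}. Any pair of optimizers is a saddle point. Optimality in $h$ gives the formula for $B(u)$, and the first-order condition in $u$ gives the last two formulas. The first of these is trivial if $u=0$.
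\end{proof}

The proof uses only the compactness, convexity and symmetry of $\cM$ and the duality of the norms. It therefore also applies to a single arm and to the empirical problems of Section \ref{unk}. By \eqref{small} and \eqref{d1}, $\Omega(\eps)\to0$ as $\eps\to0$. This includes $\Omega_{\cir}$, which is at most $\Omega_{1/2}$.

\begin{lem}\label{l2}
Fix $F^*$ and $p$, and let $\bullet$ stand for $\cir$ or $\cdr$. If $\Lambda_p(t)/\Lambda_\bullet(t)\to1$ as $t\to\infty$, then $\omega_n(p)/\omega_n^\bullet\to1$. For $\bullet=\cdr$ the converse also holds.
\end{lem}

\begin{proof}
Both ratios are at least 1. Since $\eps V^{1/2}=\inf_{t>0}\{V/(2t)+t\eps^2/2\}$,
\begin{equation}\label{leg}
\Omega(\eps)=\inf_{t>0}\{\Lambda(t)/t+t\eps^2/2\}.
\end{equation}
For $t\le t_0$ we have $\Lambda_\bullet(t)/t\ge\Lambda_\bullet(t_0)/t_0>0$. So for small $\eps$ the infimum for $\Omega_\bullet$ may be restricted to $t>t_0$, and the first claim follows.

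Conversely, suppose that $\omega_n(p)/\omega_n^{\cdr}\to1$, and fix $\eta>0$. The monotonicity of $\Omega(\eps)$ and $\Omega(\eps)/\eps$ gives $\Omega_p(\eps)\le(1+\eta)\Omega_{\cdr}(\eps)$ for all $\eps$ below some $\eps_0$. By Lemma \ref{l1}, $\Lambda(t)=\sup_{\eps>0}\{t\Omega(\eps)-t^2\eps^2/2\}$. As $\Omega_p$ is bounded, only $\eps<\eps_0$ matters for $\Lambda_p$ when $t$ is large. Hence $\Lambda_p(t)\le(1+\eta)^2\Lambda_{\cdr}\{t/(1+\eta)\}\le(1+\eta)^2\Lambda_{\cdr}(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Truncation satisfies
\begin{equation}\label{clip}
\bar p_a\ge(1-n^{-1/4})p_a,\qquad a=0,1.
\end{equation}

\emph{Lower bounds.} For (a), let $h$ solve \eqref{d1} with $Q_{\cdr}$ and $\eps=zn^{-1/2}$. For (c), use $Q_{\bar p_n}$. Let $\omega$ be the optimal value. In both cases $\|h_a\|^2\le Cn^{-3/4}$, so $\|h_a\|_\infty\to0$ by \eqref{small}.

Fix $\theta\in(0,1)$ and $\zeta\in(\theta z,z)$. Let $P_\pm\in\cP$ have normal outcomes with $m_a=\pm(2a-1)\theta h_a$, so that $\Delta^*=\pm\theta\omega$. Put
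$$
X_i=\frac{(2A_i-1)Y_i}{\sigma_{A_i}(W_i)},\qquad g_i=\frac{\theta h_{A_i}(W_i)}{\sigma_{A_i}(W_i)}.
$$
Given the covariates, $U$ and the earlier outcomes, $g_i$ is fixed and $X_i\sim N(\pm g_i,1)$.

In case (a), $\sum_ig_i^2\le\theta^2\sum_i\max_ah_a(W_i)^2/v_a(W_i)$, and the right side has mean at most $\theta^2z^2$. In case (c), $\sum_ig_i^2$ itself has mean at most $\theta^2z^2+o(1)$ by \eqref{clip}. Each of these two sums has independent nonnegative terms that are uniformly $o(1)$, so its variance tends to zero. Thus $\sum_ig_i^2\le\zeta^2$ on an event that is determined by $(W_1,\dots,W_n,U)$ and has probability tending to 1.

Condition on a value of $(W_1,\dots,W_n,U)$ in that event. Following the augmentation idea of \citet{a22}, supply one more observation $X_{n+1}\sim N(\pm g_{n+1},1)$, where $g_{n+1}=(\zeta^2-\sum_{i\le n}g_i^2)^{1/2}$. The likelihood ratio of $P_+$ to $P_-$ is then $\exp(2T)$ with $T=\sum_{i\le n+1}g_iX_i$. Successive conditioning gives $\epn_\pm\exp(\lambda T\mp\lambda\zeta^2-\lambda^2\zeta^2/2)=1$ for all real $\lambda$, so $T\sim N(\pm\zeta^2,\zeta^2)$. By the Neyman--Pearson lemma, the two conditional error probabilities of any test between $P_+$ and $P_-$ sum to at least $2\Phi(-\zeta)$, which exceeds $2\alpha$.

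If $b_n<\theta\omega$ along a subsequence, then by \eqref{margin} the test based on the sign of $\hat\Delta_n$ has errors summing to at most $2\alpha+o(1)$. This is a contradiction. Letting $\theta\uparrow1$ proves the lower bounds in (a) and (c). The one in (b) follows from (c), because $\omega_n(\bar\pi_n)\ge\omega_n^{\cir}$.

\emph{Upper bounds.} Write $p=\bar p_n$, and let $(u,h)$ be optimizers in \eqref{d1} for $V_p$ and $\eps=zn^{-1/2}$. As above, $\|h_a\|_\infty\to0$, so $\omega_n(p)\to0$. Since $B(0)\ge L_0+L_1$, we have $u\ne0$ for large $n$.

From the first $n_0=\lceil n^{1/2}\rceil$ patients, construct $\hat m_a$ with $\|\hat m_a-m_a\|_\infty\to0$ in probability, uniformly over $\cP$. To do so, cover $\cW$ by finitely many open balls of radius $\tau$, and average the arm-$a$ outcomes in each ball. Every ball has positive probability and $n_0n^{-1/4}\to\infty$, so the number of terms in each average tends to infinity in probability. Since $\cH$ is equicontinuous, it suffices to let $\tau\to0$ slowly enough. Define
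$$
\hat\Delta_n=F(u_1\hat m_1-u_0\hat m_0)+\frac1{n-n_0}\sum_{i>n_0}D_i\{Y_i-\hat m_{A_i}(W_i)\},
\qquad D_i=\frac{(2A_i-1)u_{A_i}(W_i)}{p_{A_i}(W_i)}.
$$
Then $\hat\Delta_n=F(u_1m_1-u_0m_0)+S_1+S_2$, and the first term is within $B(u)$ of $\Delta^*$. Here $S_1$ is the average of $D_i\{Y_i-m_{A_i}(W_i)\}$ over $i>n_0$. The term $S_2$ is the average of $D_i(m_{A_i}-\hat m_{A_i})(W_i)$, centered given the first $n_0$ patients.

Let $s_n^2=V_p(u)/(n-n_0)$, which is the variance of $S_1$. The conditional variance of $S_2$ is at most $s_n^2\max_a\|(\hat m_a-m_a)/\sigma_a\|_\infty^2$, so $S_2=o_p(s_n)$ uniformly over $\cP$. By Lemma \ref{l1}, the third-moment Lyapunov ratio of $S_1$ is at most
$$
\frac{K\max_a\|\sigma_au_a/p_a\|_\infty}{\{(n-n_0)V_p(u)\}^{1/2}}
=\frac{K\max_a\|h_a/\sigma_a\|_\infty}{z(1-n_0/n)^{1/2}}\to0.
$$
By the Berry--Esseen theorem, $S_1/s_n$ tends to $N(0,1)$ uniformly over $\cP$. Hence $B(u)+z\{V_p(u)/n\}^{1/2}=\omega_n(p)$ is attainable, which completes (c).

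For the $u$ that defines $p_n^*$, \eqref{clip} gives $V_{\bar p_n^*}(u)\le V_{\cdr}(u)/(1-n^{-1/4})$. Therefore
\begin{equation}\label{near}
\omega_n(\bar p_n^*)\le(1-n^{-1/4})^{-1/2}\omega_n^{\cdr}.
\end{equation}
The same argument applies to $\bar\pi_n^*$. This completes (a) and (b).

\emph{Part (d).} The ratio $\Omega(\eps)/\eps$ increases to a limit $\ell\le\infty$ as $\eps\downarrow0$. If $\|r\|<\infty$, the choice $u=(r,r)$ gives $\ell\le V(r,r)^{1/2}$. If $\ell<\infty$, the minimizers satisfy $V(u)\le\ell^2$ and $B(u)\to0$. A weak subsequential limit then has $V(u)\le\ell^2$ and $B(u)=0$. Because $\cH$ has dense span, both of its components are densities of $F^*$ with respect to $F$. Thus $\|r\|<\infty$ and $V(r,r)\le\ell^2$.\qed

\subsection{Proof of Theorem \ref{t2}}

All limits are as $t\to\infty$, and $R$ means $R(t)$. For a positive continuous function $c$, let $r_t^c$ minimize $F(g^2/c)/2+t\beta(g)$. For a constant $\kappa$, $r_t^\kappa=r_{\kappa t}$. Since $c$ is bounded away from 0 and $\infty$,
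\begin{equation}\label{size}
\|r_t^c\|^2+t\beta(r_t^c)=O(R).
\end{equation}
The one-arm version of Lemma \ref{l1} gives $r_t^c=tck$ with $k\in\cH$, and
$$
\nu(k)=\max_{h\in\cH}\nu(h)=\beta(r_t^c),\qquad\text{where }\nu(h)=F^*h-F(r_t^ch).
$$
Since $R=O(t)$, we have $\|k\|^2=O(1/t)$, and so $\|k\|_\infty\to0$. Given $\varphi$ and $\eta$, take $\psi$ from Assumption \ref{a3}. If $g=g_t\in\cH$ and $\|g\|_\infty\to0$, then $k+\psi(g-k)\in(1+\eta)\cH$ for large $t$. Therefore
\begin{equation}\label{local}
\nu\{\psi(g-k)\}\le\eta\,\nu(k)\le C\eta R/t,
\end{equation}
where $C$ does not depend on $\eta$. This yields the comparison inequality on which the proof rests.

\begin{lem}\label{l3}
Let $x=r_t^c$ and $x'=r_t^{c'}$. For every continuous $\varphi\ge0$,
$$
F\{\varphi(c+c')(x'-x)^2\}\le F\{\varphi(c'-c)(x'^2-x^2)\}+o(R).
$$
\end{lem}

\begin{proof}
First let $\varphi\le1$. Apply \eqref{local} to $c$ with $g=k'=x'/(tc')$, and to $c'$ with $g=k=x/(tc)$. When the two inequalities are added, the terms in $F^*$ cancel, leaving
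$$
F\{\psi(x'-x)(x'/c'-x/c)\}\le C\eta R.
$$
By \eqref{size}, replacing $\psi$ by $\varphi$ changes the left side by at most $C\eta R$. Since $\eta$ is arbitrary, $F\{\varphi(x'-x)(x'/c'-x/c)\}\le o(R)$. By scaling, this holds for every continuous $\varphi\ge0$. Now replace $\varphi$ by $2cc'\varphi$ and use the identity
\[
2(x'-x)(cx'-c'x)=(c+c')(x'-x)^2-(c'-c)(x'^2-x^2).\qedhere
\]
\end{proof}

For continuous $\varphi\ge0$, write $c\sim_\varphi c'$ if $F\{\varphi(r_t^c-r_t^{c'})^2\}=o(R)$. This is an equivalence relation. A point $w$ is noncritical exactly when $1\sim_\varphi2$ for some $\varphi$ with $\varphi(w)>0$.

\begin{lem}\label{l4}
Suppose that $c\sim_\varphi c'$ and that $c<c'$ on the closed support of $\varphi$. Then any two positive continuous functions are equivalent under $\sim_\varphi$.
\end{lem}

\begin{proof}
For any pair with $c<c'$ on the support of $\varphi$, Lemma \ref{l3} can be applied with $\varphi/(c'-c)$, extended by zero, in place of $\varphi$. As $(c+c')/(c'-c)\ge1$ on that support,
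\begin{equation}\label{mono}
F\{\varphi(x'-x)^2\}\le F\{\varphi(x'^2-x^2)\}+o(R).
\end{equation}
Suppose that $c\sim_\varphi c'$ and $c<c''<c'$ on the support, and let $x''=r_t^{c''}$. Adding \eqref{mono} for $(c,c'')$ and $(c'',c')$ gives
$$
F\{\varphi(x''-x)^2\}+F\{\varphi(x'-x'')^2\}\le F\{\varphi(x'^2-x^2)\}+o(R)=o(R).
$$
The last step uses the Cauchy--Schwarz inequality and \eqref{size}. So a function lying strictly between two equivalent functions is equivalent to both.

Choose a constant $\theta>1$ with $\theta c<c'$ on the support. Then $c\sim_\varphi\theta c$. Since $r_t^{\kappa c}=r_{\kappa t}^c$ and $R(\kappa t)\asymp R(t)$, rescaling $t$ gives $\theta^jc\sim_\varphi\theta^{j+1}c$ for every integer $j$. Any positive continuous function lies strictly between $\theta^{-j}c$ and $\theta^jc$ for large $j$, and is therefore equivalent to $c$.
\end{proof}

\emph{Part (a).} Let $p=p_{\opt}$, $\sigma_+=\sigma_0+\sigma_1$ and $c_a=L_a/(\sigma_+\sigma_a)$. The stated condition is that $c_0=c_1$ on $\cC$. By Theorem \ref{t1}(c) and Lemma \ref{l2}, $p$ is optimal if and only if $\Lambda_p-\Lambda_{\cdr}=o(R)$.

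Since $v_a/p_a=L_a/c_a$, the minimizer for $\Lambda_p(t)$ is $u_a=r_t^{c_a}$. By Lemma \ref{l1}, the maximizer in \eqref{d2} is $h_a=\sigma_+\sigma_au_a/t$. Direct calculation gives
$$
V_p(u)-V_{\cdr}(u)=F\{\sigma_0\sigma_1(|u_1|-|u_0|)^2\},\qquad
t^2\{Q_{\cdr}(h)-Q_p(h)\}\le F(\sigma_+^2|u_1^2-u_0^2|).
$$
Use $u$ in the definition of $\Lambda_{\cdr}$, and $h$ in its dual form \eqref{d2}. This yields
$$
F\{\sigma_0\sigma_1(|u_1|-|u_0|)^2\}\le2(\Lambda_p-\Lambda_{\cdr})\le F(\sigma_+^2|u_1^2-u_0^2|).
$$
By \eqref{size} and the Cauchy--Schwarz inequality, $p$ is therefore optimal if and only if $F|u_1^2-u_0^2|=o(R)$. Next, Lemma \ref{l3} with $\varphi=1$ gives
\begin{equation}\label{glob}
\|u_1-u_0\|^2\le CF(|c_1-c_0|\,|u_1^2-u_0^2|)+o(R).
\end{equation}
It follows that $p$ is optimal if and only if $\|u_1-u_0\|^2=o(R)$.

Suppose that $p$ is optimal and $c_0(w)\ne c_1(w)$. Choose a continuous $\varphi\ge0$ with $\varphi(w)>0$, such that $c_1-c_0$ has one strict sign on its closed support. Since $c_0\sim_\varphi c_1$, Lemma \ref{l4} gives $1\sim_\varphi2$. Thus $w\notin\cC$.

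Conversely, suppose that $c_0=c_1$ on $\cC$. For $\eta>0$, the compact set $E=\{|c_1-c_0|\ge\eta\}$ contains no critical point. It is covered by finitely many sets $\{\varphi_j>0\}$ with $1\sim_{\varphi_j}2$. Lemma \ref{l4} gives $c_0\sim_{\varphi_j}c_1$ for each $j$. As $\sum_j\varphi_j$ is bounded away from zero on $E$, we get $\int_E(u_1-u_0)^2\text{d}F=o(R)$, and hence $\int_E|u_1^2-u_0^2|\text{d}F=o(R)$. By \eqref{size}, the right side of \eqref{glob} is then at most $C\eta R+o(R)$. Since $\eta$ is arbitrary, $p$ is optimal.

\emph{Part (b).} By compactness of $\cW$, $\cC$ is empty if and only if $\|r_{2t}-r_t\|^2=o(R)$. Write $N_t=\|r_t\|^2/2$ and $\beta_t=\beta(r_t)$, so that $R(t)=N_t+t\beta_t$. Strong convexity of the objectives at $t$ and $2t$ gives
\begin{align*}
\|r_{2t}-r_t\|^2/2&\le N_{2t}+t\beta_{2t}-R(t)\le R(2t)-R(t),\\
\|r_{2t}-r_t\|^2/2&\le N_t+2t\beta_t-R(2t)\le2R(t)-R(2t).
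\end{align*}
So $\cC$ is empty if $R(2t)/R(t)$ tends to 1 or to 2.

For the converse, optimality at $t<t'$ gives
$$
t(\beta_t-\beta_{t'})\le N_{t'}-N_t\le t'(\beta_t-\beta_{t'}).
$$
In particular, $\beta_t$ is nonincreasing and $N_t$ is nondecreasing. If $\cC$ is empty, then $N_{2t}-N_t=o(R)$, and so $t(\beta_t-\beta_{2t})=o(R)$. With $y(t)=t\beta_t/R(t)\in[0,1]$, it follows that
$$
\frac{R(2t)}{R(t)}=1+y(t)+o(1),\qquad y(2t)=\frac{2y(t)}{1+y(t)}+o(1).
$$
It remains to show that $\limsup y(t)>0$ implies $y(t)\to1$. Take $0<\eta<\min\{1/2,\limsup y(t)\}$. The increasing map $y\mapsto2y/(1+y)$ exceeds $y$ by at least some $2\delta>0$ on $[\eta,1-\eta]$. Choose $t_0$ with $y(t_0)>\eta$, so large that the remainder in the recursion is at most $\delta$ in absolute value for $t\ge t_0$. Then $y(2^jt_0)$ rises by at least $\delta$ at each step until it exceeds $1-\eta$, and stays above $1-\eta$ thereafter. For $t\in[t'/2,t']$ we have $1-y(t)=N_t/R(t)\le2\{1-y(t')\}$. Hence $\liminf y(t)\ge1-2\eta$, and $y(t)\to1$.

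Finally, \eqref{leg} gives
\begin{equation}\label{rate}
\omega_n^{\cdr}\asymp\omega_n^{\cir}\asymp\inf_{t>0}\{R(t)/t+t/n\}.
\end{equation}
The limits 1 and 2 imply $R(t)=t^{o(1)}$ and $R(t)=t^{1-o(1)}$, respectively. These give the two stated rates.

\emph{Part (c).} If $R$ is bounded, then $R(2t)/R(t)\to1$ and $\cC$ is empty. So let $R\to\infty$, and let $F^*$ have a square-integrable density $r$ on a neighborhood $O$ of $w$. Take a continuous $\varphi:\cW\to[0,1]$ that vanishes outside $O$ and has $\varphi(w)=1$. Inequality \eqref{local} with $c=1$ and $g=0$ gives
$$
F(\psi r_t^2)\le F(\psi rr_t)+C\eta R\le CR^{1/2}+C\eta R.
$$
Replacing $\psi$ by $\varphi$ as before yields $F(\varphi r_t^2)=o(R)$. The same holds for $r_{2t}$, so $1\sim_\varphi2$ and $w\notin\cC$.\qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{c1}]
Sufficiency follows from Theorem \ref{t2}(a). For necessity, suppose that $p$ is optimal for all the stated targets. Theorem \ref{t1}(c,d) with $F^*=F$ gives $V_p(1,1)=V_{\cdr}(1,1)$, so $p=p_{\opt}$ almost everywhere.

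Fix $w_0\in\cW$ and $\kappa\in(d/2,d)$, and take $r(w)\propto|w-w_0|^{-\kappa}$. Theorem \ref{t2}(c) gives $\cC\subset\{w_0\}$. For small $\tau$, the ball $\cH$ contains a nonnegative smooth bump $h$ at $w_0$ with radius $\tau$ and height of order $\tau^s$. It has $\|h\|\asymp\tau^{s+d/2}$ and $F^*h\asymp\tau^{s+d-\kappa}$. Taking $\tau\asymp n^{-1/(2s+d)}$ in \eqref{d1} gives
$$
\omega_n^{\cdr}\ge C^{-1}n^{-(s+d-\kappa)/(2s+d)},\qquad\text{where }\frac{s+d-\kappa}{2s+d}<\frac12.
$$
In the other direction, members of $\cH$ are uniformly H\"older continuous with exponent $s_1=\min(s,1)$. So $|h|\ge\|h\|_\infty/2$ on a ball of radius $C^{-1}\|h\|_\infty^{1/s_1}$, and $\|h\|^2\ge C^{-1}\|h\|_\infty^{2+d/s_1}$. Then \eqref{d1} gives $\omega_n^{\cdr}\le Cn^{-s_1/(2s_1+d)}$. By Theorem \ref{t2}(b), $\cC=\{w_0\}$. By Theorem \ref{t2}(a), $\sigma_1(w_0)/\sigma_0(w_0)=L_1/L_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
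With $\pi_1=\pi$ and $\pi_0=1-\pi$,
$$
\frac{\Lambda_\pi(t)}{R(t)}=\sum_a\frac{v_a}{\pi_a}\,\frac{R(tL_a\pi_a/v_a)}{R(t)}
\to\sum_aL_a^\xi\Big(\frac{v_a}{\pi_a}\Big)^{1-\xi}.
$$
The left side is convex in $\pi$ by \eqref{d2}. The limit has a unique minimizer in $(0,1)$, given by $\pi_a\propto\sigma_a^\rho L_a^{1-\rho}$. By convexity, the infima over $\pi$ converge as well. Since $\Lambda_{\cir}=\inf_\pi\Lambda_\pi$, Lemma \ref{l2} proves the first claim. The rate follows from \eqref{rate} and $R(t)=t^{\xi+o(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

We use the inequality of \citet{r99}: for $n\ge2$, fixed $x_1,\dots,x_n\in\mathbb R^n$ and independent random signs $\epsilon_i$,
$$
\epn\Big\|\sum_i\epsilon_ix_ix_i^T\Big\|_{\textup{op}}\le C(\log n)^{1/2}\max_i|x_i|\,\Big\|\sum_ix_ix_i^T\Big\|_{\textup{op}}^{1/2}.
$$
Let $\ell_1,\dots,\ell_n$ be independent random linear functionals on a separable Hilbert space. Suppose that their norms are at most $\delta$ and that $\sum_i\epn\ell_i(h)^2\le1$ on the unit ball. Let $D$ be the expected supremum of $|\sum_i\{\ell_i(h)^2-\epn\ell_i(h)^2\}|$ over that ball. Symmetrize, and apply Rudelson's inequality conditionally in the span of the $\ell_i$. This gives $D\le C\delta(\log n)^{1/2}(1+D)^{1/2}$. Hence $D\to0$ if $\delta^2\log n\to0$.

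For $h\in\cK^2$, let $J(h)=(\|h_0\|_{\cK}^2+\|h_1\|_{\cK}^2)/\log n$, which tends to 0 uniformly on $\cM$. Let $\hat Q$ denote $Q$ with $F$ replaced by the empirical distribution of the trial covariates. Put $I(h)=\sum_ih_{A_i}(W_i)^2/v_{A_i}(W_i)$.

Let $p$ be a nonrandom truncated propensity score, and give $\cK^2$ the squared norm $nQ_p+J$. On its unit ball, $\|h_a\|^2\le Cn^{-3/4}$ and $\|h_a\|_{\cK}^2\le\log n$. By Assumption \ref{a4}(i), $\|h_a\|_\infty\le Cn^{-\vartheta/4}$ there. Apply the preceding paragraph to $\ell_i(h)=(p_a^{1/2}h_a/\sigma_a)(W_i)$, for each $a$. We obtain
\begin{equation}\label{iso1}
n|\hat Q_p-Q_p|\le o_p(1)(nQ_p+J)\quad\text{uniformly on }\cK^2.
\end{equation}
Taking $p=1/2$ shows that, with probability tending to 1,
$$
nQ_{1/2}\le2n\hat Q_{1/2}+J\le n^{5/4}\hat Q_{\hat p}+J.
$$
On this event, $\|h_a\|_\infty\le Cn^{-\vartheta/4}$ also on the unit ball of $n\hat Q_{\hat p}+J$. Condition on the covariates and $\hat F^*$, and take $\ell_i(h)=h_{A_i}(W_i)/\sigma_{A_i}(W_i)$. The same argument gives
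\begin{equation}\label{iso2}
|I-n\hat Q_{\hat p}|\le o_p(1)(n\hat Q_{\hat p}+J)\quad\text{uniformly on }\cK^2.
\end{equation}

For a squared seminorm $S$, let $\mu(S)=\max\{\hat F^*(h_0+h_1):h\in\cM,\ S(h)\le z^2\}$. If $\kappa\ge1$, and $S\le z^2$ implies $S'\le\kappa^2z^2$ on $\cM$, then rescaling $h$ shows that $\mu(S)\le\kappa\mu(S')$. Write $\lesssim$ for inequality up to a factor $1+o_p(1)$. With $p=\bar p_n^*$, the design based on the true distributions,
$$
\hat\omega_n=\mu(I)\lesssim\mu(n\hat Q_{\hat p})\lesssim\mu(n\hat Q_{\cdr})
\le\mu(n\hat Q_p)\lesssim\mu(nQ_p)=\omega_n(p)+O_p(n^{-1/2}).
$$
The six steps use, in order, Lemma \ref{l1}, \eqref{iso2}, the empirical version of \eqref{near}, $\hat Q_p\le\hat Q_{\cdr}$, \eqref{iso1} and Assumption \ref{a4}(ii). By Theorem \ref{t1}(d), $n^{-1/2}=o(\omega_n^{\cdr})$. With \eqref{near}, this gives $\hat\omega_n\lesssim\omega_n^{\cdr}$. For the reverse inequality, let $h$ be the maximizer in \eqref{d1} for $\omega_n^{\cdr}$. The lower-bound argument for Theorem \ref{t1}(a) shows that $I(h)\le z^2+o_p(1)$. Also $\hat F^*(h_0+h_1)=\omega_n^{\cdr}+O_p(n^{-1/2})$. Hence $\hat\omega_n/\omega_n^{\cdr}\to1$ in probability.

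Given the covariates, $\hat F^*$ and the assignments, $\hat\Delta_n$ has variance $\hat s^2=\sum_ie_i^2v_{A_i}(W_i)$. Its absolute bias is at most $\hat\omega_n-z\hat s+O_p(n^{-1/2})$, uniformly over $\cP$. Since $\hat\omega_n\to0$ in probability, $e\ne0$ with probability tending to 1. Lemma \ref{l1} then gives
$$
\frac{e_i\sigma_{A_i}(W_i)}{\hat s}=\frac{h_{A_i}(W_i)}{z\,\sigma_{A_i}(W_i)},
$$
where $h$ now attains $\mu(I)$. By \eqref{iso2}, $n\hat Q_{\hat p}(h)+J(h)\le z^2+o_p(1)$, so $\|h_a\|_\infty\to0$ in probability. The conditional Lyapunov ratio therefore tends to zero, uniformly over $\cP$. The Berry--Esseen theorem and $n^{-1/2}=o_p(\hat\omega_n)$ give \eqref{margin} with margin $(1+\eta)\hat\omega_n$.\qed

\subsection{Verification of the Examples}\label{s.ex}

\emph{Assumption \ref{a3}.} For a Lipschitz ball, choose $\psi$ Lipschitz. The Lipschitz constant of $\psi g+(1-\psi)h$ is then at most $1+2\eps\,\textup{Lip}(\psi)$, and its supremum norm is at most $\eps$.

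For a H\"older ball, choose $\psi$ smooth, by mollifying $(\varphi-\eta/2)_+$. The ball is compact in $C^{j_0}$, so all derivatives of $g$ and $h$ up to order $j_0$ tend to zero uniformly as $\eps\to0$. Let $\partial$ be a derivative of order $j_0$. The H\"older constant of $\psi\partial g+(1-\psi)\partial h$ is at most $1+C\|\partial(g-h)\|_\infty$. The other terms in the Leibniz expansion of $\partial\{\psi g+(1-\psi)h\}$ involve derivatives of $g-h$ of order below $j_0$, and so tend to zero in $C^1$.

\emph{Assumption \ref{a4}.} Let $\cK$ be the $L^2$ Sobolev space on $[0,1]^d$ of some order in $(d/2,s)$. It contains the H\"older ball as a bounded subset. By the Sobolev embedding theorem, its unit ball is uniformly bounded and uniformly H\"older continuous. The ball argument in the proof of Corollary \ref{c1} now gives (i).

Part (i) implies $\|g\|_\infty\le C\|g\|_{\cK}$, so point evaluations are uniformly bounded in the dual of $\cK$. The centered average of $n^*$ independent evaluations then has expected squared norm at most $C/n^*$. This gives (ii).

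\emph{Section \ref{ex1}.} Here $r(w)=w^{-\gamma}/(\gamma+1)$. For large $t$, define $\tau$ by $t\tau^{\gamma+1}=\gamma(\gamma+2)/(\gamma+1)$. Let $g(w)=r(\tau)+t(\tau-w)$ on $[0,\tau]$, and $g=r$ on $[\tau,1]$. Then $\int_0^\tau(r-g)\text{d}F=0$. Also $g/t\in\cH$, because $|r'(\tau)|=t/(\gamma+2)$ and $g(0)/t\to0$.

On $(0,\tau]$, the function $r-g$ is convex, positive near 0 and zero at $\tau$. It is therefore first positive and then negative. Hence $H(w)=\int_0^w(r-g)\text{d}F$ is nonnegative and vanishes beyond $\tau$. Since $F^*h-F(gh)=-\int_0^\tau Hh'\,\text{d}w$, the maximum $\beta(g)$ is attained at $h=g/t$. So $(g,g/t)$ is a saddle point, and $r_t=g$. Rescaling $[0,\tau]$ gives
$$
R(t)=\frac12\int_\tau^1r(w)\,\text{d}w+C_\gamma\tau^{1-\gamma}
$$
with a constant $C_\gamma>0$. The three stated regimes follow.

\emph{Section \ref{ex2}.} For small $\kappa>0$, define a continuous piecewise linear function $q$ as follows. It starts at $q(0)=\kappa(L_0+L_1)^{1/2}$ and falls at rate $L_1/\sigma_1$ until it reaches $\kappa L_0^{1/2}$, at $w_1$. It then falls at rate $L_0/\sigma_0$ until it reaches 0, at $w_2$, and stays at 0. Put
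$$
h_1=\sigma_1q,\quad h_0(w)=L_0(w_2-w)_+,\quad
u_1=\frac{2q\,1_{[0,w_1]}}{\kappa^2\sigma_1},\quad u_0=\frac{2q\,1_{(w_1,w_2]}}{\kappa^2\sigma_0}.
$$
Then $h\in\cM$, $Q_{\cdr}(h)=\|q\|^2=\kappa^3G/3$ and $h_0(0)+h_1(0)=\kappa G$. Each $u_a$ is a probability density, so $L_a\beta(u_a)=L_a\int wu_a(w)\text{d}w=h_a(0)-F(u_ah_a)$. Thus $B(u)=\kappa G-2\|q\|^2/\kappa^2$, while $V_{\cdr}(u)^{1/2}=2\|q\|/\kappa^2$.

Choose $\kappa$ so that $\|q\|=zn^{-1/2}$. The objectives in \eqref{prog} and \eqref{d1} then both equal $\kappa G$, which proves the first formula in \eqref{closed}. The second follows in the same way from $h_a(w)=\{\kappa\sigma_a(L_a/\pi_a)^{1/2}-L_aw\}_+$ and $u_a=2\pi_ah_a/(\kappa^2v_a)$. Table \ref{tab} uses \eqref{closed} and $\min_\pi G_\pi^2=\{(v_0L_0)^{1/3}+(v_1L_1)^{1/3}\}^3$.

\begin{thebibliography}{99}

\bibitem[Armstrong(2022)]{a22} Armstrong, T.B. (2022) Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

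\bibitem[Armstrong and Koles\'ar(2018)]{ak18} Armstrong, T.B. and Koles\'ar, M. (2018) Optimal inference in a class of regression models. \emph{Econometrica}, 86, 655--683.

\bibitem[Armstrong and Koles\'ar(2021)]{ak21} Armstrong, T.B. and Koles\'ar, M. (2021) Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica}, 89, 1141--1177.

\bibitem[Dang et al.(2026)]{d26} Dang, H., Pham, L. and Nguyen, M. (2026) Target-weighted Neyman allocation: experimental design for heterogeneous treatment effects under population shift. arXiv:2608.06512.

\bibitem[arXiv:2612.27973(2026)]{enc26} \emph{Designing encouragement experiments under partial identification} (2026). arXiv:2612.27973.

\bibitem[Donoho(1994)]{d94} Donoho, D.L. (1994) Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 238--270.

\bibitem[Elfving(1952)]{e52} Elfving, G. (1952) Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics}, 23, 255--262.

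\bibitem[Epanomeritakis and Viviano(2025)]{ev25} Epanomeritakis, A. and Viviano, D. (2025) Learning what to learn: experimental design when combining experimental with observational evidence. arXiv:2510.23434.

\bibitem[Hahn et al.(2011)]{hhk11} Hahn, J., Hirano, K. and Karlan, D. (2011) Adaptive experimental design using the propensity score. \emph{Journal of Business and Economic Statistics}, 29, 96--108.

\bibitem[Hirshberg and Wager(2021)]{hw21} Hirshberg, D.A. and Wager, S. (2021) Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 3206--3227.

\bibitem[Kato et al.(2024)]{k24} Kato, M., Oga, A., Komatsubara, W. and Inokuchi, R. (2024) Active adaptive experimental design for treatment effect estimation with covariate choices. arXiv:2403.03589.

\bibitem[Khan and Tamer(2010)]{kt10} Khan, S. and Tamer, E. (2010) Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78, 2021--2042.

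\bibitem[Li and Simchi-Levi(2026)]{ls26} Li, J. and Simchi-Levi, D. (2026) Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

\bibitem[Mou et al.(2023)]{m23} Mou, W., Ding, P., Wainwright, M.J. and Bartlett, P.L. (2023) Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

\bibitem[Neyman(1934)]{n34} Neyman, J. (1934) On the two different aspects of the representative method. \emph{Journal of the Royal Statistical Society}, 97, 558--625.

\bibitem[Rudelson(1999)]{r99} Rudelson, M. (1999) Random vectors in the isotropic position. \emph{Journal of Functional Analysis}, 164, 60--72.

\bibitem[Sacks and Ylvisaker(1984)]{sy84} Sacks, J. and Ylvisaker, D. (1984) Some model robust designs in regression. \emph{Annals of Statistics}, 12, 1324--1348.

\bibitem[Sion(1958)]{s58} Sion, M. (1958) On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 171--176.

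\bibitem[Zhang et al.(2023)]{z23} Zhang, W., Zhang, Z. and Liu, A. (2023) Optimizing treatment allocation in randomized clinical trials by leveraging baseline covariates. \emph{Biometrics}, 79, 2815--2829.

\bibitem[Zhang et al.(2025)]{z25} Zhang, W., Zhang, Z. and Liu, A. (2025) Optimal treatment allocations accounting for population differences. arXiv:2505.15944.

\end{thebibliography}
\end{document}
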